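# Learning and 1-bit Compressed Sensing under Bounded Noise by Averaging in a Band

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of recovering a unit vector $w^*\in\mathbb{R}^d$ from noisy signs of $w^*\cdot x_i$, where the $x_i$'s come from an isotropic log-concave distribution. Awasthi, Balcan, Haghtalab, and Zhang (2016) proved that under *bounded (Massart) noise* of any constant rate below $1/2$, accuracy $\epsilon$ can be reached in polynomial time with a number of labels polylogarithmic in $1/\epsilon$. They also proved that $\mathrm{poly}(t,\log d,1/\epsilon)$ samples suffice when $w^*$ is $t$-sparse.

We give a short and elementary proof of both statements. The algorithm starts from the zero vector and repeatedly adds a multiple of the average of $yx$ over a band around its current hyperplane. Its convergence follows by expanding one square. The proof uses no surrogate loss, polynomial regression, regret bound, or hypothesis selection. Adding a soft threshold handles sparse targets, and the same algorithm tolerates adversarial noise.

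## 1. Introduction

Learning a halfspace and 1-bit compressed sensing are two versions of one task. We observe points $x_i$ together with corrupted values of $\mathrm{sign}(w^*\cdot x_i)$, and we look for a vector $w$ with $\|w-w^*\|_2\le\epsilon$. In compressed sensing, $w^*$ has at most $t$ nonzero coordinates, and the number of measurements may grow only polylogarithmically with $d$.

When both the distribution and the noise are symmetric about $w^*$, the average of the vectors $y_ix_i$ already points toward $w^*$ (Servedio, 2001). Bounded noise has no such symmetry. Each label is flipped with its own probability $\eta(x)\le\frac{1-\beta}{2}$, and the average is biased. Awasthi et al. (2016), henceforth ABHZ, overcame this for every constant $\beta>0$ by alternating polynomial regression and hinge loss minimization in shrinking bands. Later proofs replaced these tools with non-convex stochastic optimization (Diakonikolas et al., 2020) or online learning (Zhang et al., 2020; Zhang and Li, 2021).

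**Our Results:** We show that repeated averaging is enough, and that it can be analyzed directly.

**Theorems 3 and 5 (informal).** *Let the marginal be isotropic log-concave and the noise be bounded with a constant parameter $\beta>0$. After $s=O(\log\frac1\epsilon)$ rounds of averaging, each with $O(d\log\frac{ds}{\delta})$ labels, we have $\|w-w^*\|_2\le\epsilon$ with probability $1-\delta$. The total number of samples is $O(\frac d\epsilon\log\frac{ds}{\delta})$. If $w^*$ is $t$-sparse, the factor $d$ outside the logarithm can be replaced by $t$ in both bounds.*

This gives the main result of ABHZ, their Theorems 3 and 8, by a different algorithm. It includes their bounds on rounds, labels per round, unlabeled samples, and running time. All our bounds are also polynomial in $1/\beta$. One further estimate gives the recovery guarantee of their Theorem 11.

**Theorem 7 (informal).** *If instead a $\nu$ fraction of the distribution is mislabeled adversarially, the same algorithm returns $w$ with $\|w-w^*\|_2\le O(\nu)+\epsilon$, without knowing $\nu$.*

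We do not treat the uniform recovery theorem or the lower bound of ABHZ.

### 1.1. Techniques

**Averaging in the band:** Let $w$ be a unit vector making an acute angle with $w^*$, and let $g$ be the mean of $yx$ over the band $|w\cdot x|\le\gamma$. The vector $g$ has three properties:

- Its length is $O(1)$.
- It is nearly orthogonal to $w$, because every point in the band is.
- It satisfies $g\cdot w^*=\Omega(\beta\|w-w^*\|_2)$, because each point $x$ contributes at least $\beta|w^*\cdot x|$.

Suppose we know that $\|w-w^*\|_2\le r$. We take both the width of the band and the step size to be a small multiple of $\beta r$. Expanding $\|w+\gamma g-w^*\|_2^2$ then improves the bound $r$ by a factor $1-\Omega(\beta^2)$.

This calculation is valid on the entire hemisphere around $w^*$. To start, we therefore need only a positive correlation with $w^*$. The same update provides it when applied to $w=0$, whose band is all of $\mathbb{R}^d$.

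**1-bit compressed sensing:** With few samples, we can estimate $g$ only coordinate by coordinate. We show that a soft-thresholded step along such an estimate is at least as good as an ordinary step along some estimate that is accurate in $L_2$. This reduces the sparse case to the general one. We never have to control the sparsity or the $L_1$ norm of an iterate.

## 2. Related Work

Localization to a band comes from margin-based active learning (Balcan et al., 2007). Awasthi et al. (2014) used it for adversarial noise, and Awasthi et al. (2015) for very small bounded noise. ABHZ reached every constant noise rate by adding the agnostic learner of Kalai et al. (2005). Perceptron updates in a moving band were analyzed for the uniform distribution on the sphere by Dasgupta et al. (2009) and, with noise, by Yan and Zhang (2017).

The simplest earlier proof we know of polynomial-time learnability for log-concave marginals is due to Diakonikolas et al. (2020). They show that stationary points of a sigmoid loss lie near $\pm w^*$, by comparing integrals over favorable and unfavorable regions. They then bound the smoothness of the loss, prove convergence of projected stochastic gradient descent, and select a hypothesis from the iterates. Their theorem is for passive learning, and gives neither the label bound of ABHZ nor the sparse case.

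Zhang et al. (2020) obtain both of these guarantees. They run constrained online mirror descent in phases, convert its regret bound into a guarantee for an averaged iterate, and design a separate two-stage initialization. Zhang and Li (2021) simplify the update within this framework and reach the near-optimal label complexity $\tilde O(d/\beta^2)$. This is better in $\beta$ than our $\tilde O(d/\beta^4)$. Simple analyses are also known under a margin assumption (Chandrasekaran et al., 2024), but they guarantee error $\frac{1-\beta}{2}+\epsilon$, which does not imply recovery of $w^*$.

**Sources of our argument:** Two works are closest to ours.

- The update direction $yx$ in a band, and the lower bound on its correlation with $w^*$, are those of Zhang and Li (2021), who build on Zhang et al. (2020). The latter also begin their initialization with a global average.
- Normalized steps along band averages, with geometrically decreasing step sizes and an induction on an upper bound for the distance, appear in Diakonikolas et al. (2023) for Gaussian marginals and random classification noise. See also Diakonikolas et al. (2022) for Gaussian marginals and adversarial noise. Such step sizes are classical in subgradient optimization (Goffin, 1977).

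The shrinkage property of soft thresholding that we use is from Donoho (1995). Zhang et al. (2014) applied a soft threshold to a single average in 1-bit compressed sensing.

Our contribution is the simplification. One deterministic lemma (Lemma 4) replaces the optimization theory, the initialization, and the selection step of the earlier proofs. A comparison argument (Lemma 6) replaces their machinery for sparsity.

## 3. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\hat u=u/\|u\|$, the target $w^*$ is a unit vector, and $\epsilon,\delta\in(0,\frac12)$. Examples $(x,y)\in\mathbb{R}^d\times\{\pm1\}$ are drawn independently, and the learner sees $y$ only on request. A passive learner can simply ignore the other labels. Running time counts operations on real numbers.

The marginal of $x$ is *isotropic log-concave*: it has mean zero, identity covariance, and a density whose logarithm is concave. We assume $d\ge2$. (If $d=1$, append an independent standard Gaussian coordinate and return the sign of the first coordinate of the output.)

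The labels have *bounded noise* with parameter $\beta\in(0,1]$ if $\Pr[y\ne\mathrm{sign}(w^*\cdot x)\mid x]\le\frac{1-\beta}{2}$ for all $x$. Equivalently, $w^*$ is Bayes optimal and $|\mathbb{E}[y\mid x]|\ge\beta$. We use this condition only through the inequality

$$\mathbb{E}[\,y\,(w^*\cdot x)\mid x\,]\ \ge\ \beta\,|w^*\cdot x|. \tag{1}$$

We rely on three standard facts and no other outside results.

- **Planar densities** (Lovász and Vempala, 2007, Theorems 5.1 and 5.14). The projection of an isotropic log-concave distribution onto two orthonormal directions has an isotropic log-concave density $f$. There are absolute constants $0<\mu\le1\le M$ such that $f\le M$ everywhere and $f\ge\mu$ on the disc of radius $1/9$ about the origin.
- **Bernstein's inequality** (Boucheron et al., 2013, Corollary 2.11). Suppose $\mathbb{E}e^{|X|}\le2$, so that $\mathbb{E}|X|^q\le q!$ for every integer $q\ge1$. For $\alpha\in(0,1]$, the average of $m$ independent copies of $X$ is within $\alpha$ of $\mathbb{E}X$ with probability at least $1-2e^{-m\alpha^2/6}$.
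- **Chernoff's bound.** A binomial variable with mean at least $2m$ is smaller than $m$ with probability at most $e^{-m/4}$.

The *band* of width $\gamma$ around $w$ is $S_{w,\gamma}=\{x:|w\cdot x|\le\gamma\}$. We write $\mathbb{E}_{w,\gamma}$ for expectation conditioned on $x\in S_{w,\gamma}$. Note that $S_{0,\gamma}=\mathbb{R}^d$. The next lemma contains all that we need from log-concavity. It is proved in Appendix A by integrating the planar density.

**Lemma 1** *There are absolute constants $0<c\le1\le C$ with the following property. For every $\gamma>0$, every unit vector $v$, and every $w$ that is a unit vector or zero:*

1. $\Pr[x\in S_{w,\gamma}]\ge c\min(\gamma,1)$.
2. $\mathbb{E}_{w,\gamma}\,e^{|v\cdot x|/C}\le2$.
3. $\mathbb{E}_{w,\gamma}|v\cdot x|\ge c\sqrt{1-(v\cdot w)^2}$.

Define the *band mean* $g=g(w,\gamma)=\mathbb{E}_{w,\gamma}[yx]/C$. By Part 2, $|v\cdot g|\le\mathbb{E}_{w,\gamma}|v\cdot x|/C\le1$ for every unit vector $v$. Together with the definition of the band, this shows that for any labels whatsoever,

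$$\|g\|\le1\qquad\text{and}\qquad|g\cdot w|\le\gamma. \tag{2}$$

In round $k$, we estimate the band mean as follows.

> **Procedure** $\mathrm{Average}_k(w,\gamma,\alpha)$
>
> 1. Let $m_k=\lceil6\alpha^{-2}\ln(8dk^2/\delta)\rceil$ and $n_k=\lceil2m_k/(c\gamma)\rceil$.
> 2. Draw $n_k$ fresh points, and request the labels of the first $m_k$ that lie in $S_{w,\gamma}$.
> 3. Return the average of $yx/C$ over these $m_k$ examples.

**Lemma 2** *Let $w$ be a unit vector or zero, and let $\gamma,\alpha\in(0,1]$. With probability at least $1-\frac{\delta}{2k^2}$, the procedure finds $m_k$ points in the band and returns $z$ with $\|z-g(w,\gamma)\|_\infty\le\alpha$.*

**Proof** View the $n_k$ points as the start of an infinite i.i.d. sequence. Its first $m_k$ examples in the band are i.i.d. from the conditional distribution. By Part 2 of Lemma 1, Bernstein's inequality applies to each coordinate of $yx/C$. Hence some coordinate of the average errs by more than $\alpha$ with probability at most $2de^{-m_k\alpha^2/6}\le\frac{\delta}{4k^2}$. By Part 1 and Chernoff's bound, fewer than $m_k$ of the first $n_k$ points lie in the band with probability at most $e^{-m_k/4}\le\frac{\delta}{4k^2}$. ■

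Each round uses fresh points, so Lemma 2 applies conditionally on the earlier rounds. Since $\sum_k\frac{\delta}{2k^2}<\delta$, its conclusion holds in every round with probability at least $1-\delta$. We call this the *good event*. The rest of the analysis is deterministic.

If an algorithm below finds too few points in a band, or has to normalize the zero vector, it stops and returns an arbitrary unit vector.

## 4. Learning under Bounded Noise for Any β

We first treat an arbitrary target. We then change one line of the algorithm to take advantage of sparsity. Both algorithms use the parameters

$$\kappa=\frac{c\beta}{9C},\qquad r_k=\sqrt2\,(1-\kappa^2)^{k-1},\qquad\gamma_k=\kappa r_k\qquad(k\ge0).$$

Note that $\kappa\le\frac19$ and $\gamma_k<\frac12$. The number of rounds $s$ is the least $k$ with $r_k\le\epsilon$.

### 4.1. The general case

> **Algorithm 1** AVERAGING IN A BAND
>
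> **Input:** $\beta,\epsilon,\delta$.
>
> 1. Let $w_0=0$ and $\alpha=\kappa/\sqrt d$.
> 2. For $k=1,\dots,s$:
>    - (a) Let $z_k=\mathrm{Average}_k(w_{k-1},\gamma_{k-1},\alpha)$.
>    - (b) Let $u_k=w_{k-1}+\gamma_{k-1}z_k$ and $w_k=\hat u_k$.
>
> **Output:** $w_s$.

**Theorem 3** *Suppose the marginal is isotropic log-concave and the labels have bounded noise with parameter $\beta\in(0,1]$. With probability at least $1-\delta$, Algorithm 1 returns $w$ with $\|w-w^*\|\le\epsilon$. It runs for $s=O(\beta^{-2}\log\frac1\epsilon)$ rounds. Round $k$ uses*

$$m_k=O\Big(\frac{d}{\beta^2}\log\frac{dk}{\delta}\Big)\ \text{labels}\qquad\text{and}\qquad n_k=O\Big(\frac{2^km_k}{\beta}\Big)\ \text{unlabeled samples}.$$

*The total number of samples is $O(m_s/(\beta^3\epsilon))$, and the running time is $O(d)$ per sample.*

For constant $\beta$, this gives $s=O(\log\frac1\epsilon)$, $m_k=\mathrm{poly}(d,\log\frac s\delta)$, and $n_k=\mathrm{poly}(d,\exp(k),\log\frac1\delta)$, as in Theorem 3 of ABHZ.

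We prove by induction that $\|w_k-w^*\|\le r_k$. The following lemma supplies both the base case and the inductive step.

**Lemma 4** *Assume (1). Let $r>0$ and $\gamma=\kappa r$. Let $z$ be any vector with $\|z-g(w,\gamma)\|\le\kappa$, and put $u=w+\gamma z$.*

1. *If $w=0$, then $u\cdot w^*>0$.*
2. *If $w$ is a unit vector and $\|w-w^*\|\le r\le\sqrt2$, then $u\neq0$ and $\|\hat u-w^*\|\le(1-\kappa^2)r$. In particular, $u\cdot w^*>0$.*

**Proof** Write $g=g(w,\gamma)$. By (1) and Part 3 of Lemma 1,

$$g\cdot w^*\ \ge\ \frac\beta C\,\mathbb{E}_{w,\gamma}|w^*\cdot x|\ \ge\ 9\kappa\sqrt{1-(w\cdot w^*)^2}. \tag{3}$$

If $w=0$, then $z\cdot w^*\ge9\kappa-\kappa>0$, which proves Part 1.

For Part 2, let $\rho=\|w-w^*\|$. Since $\rho\le\sqrt2$, we have $0\le w\cdot w^*\le1$, and so $1-(w\cdot w^*)^2\ge1-w\cdot w^*=\rho^2/2$. Thus (3) gives $g\cdot w^*\ge6\kappa\rho$. Using (2) and $\|z-g\|\le\kappa$, we obtain

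$$z\cdot(w^*-w)\ge5\kappa\rho-\gamma\qquad\text{and}\qquad\|z\|^2\le(1+\kappa)^2\le2.$$

Now expand the square, using $\gamma=\kappa r$, $\rho\le r$, and $10\kappa^2<1$:

$$\begin{aligned}
\|u-w^*\|^2&=\rho^2-2\gamma\,z\cdot(w^*-w)+\gamma^2\|z\|^2\\
&\le\rho^2-10\kappa^2r\rho+4\kappa^2r^2\\
&\le(1-10\kappa^2)\rho^2+4\kappa^2r^2\ \le\ (1-6\kappa^2)r^2.
\end{aligned}$$

It remains to normalize. By (2) and $r\le\sqrt2$, we have $\|u\|\ge u\cdot w\ge1-\gamma(\gamma+\kappa)\ge1-4\kappa^2>0$. The identity $\|u-w^*\|^2=(\|u\|-1)^2+\|u\|\,\|\hat u-w^*\|^2$ then gives

$$\|\hat u-w^*\|^2\le\frac{1-6\kappa^2}{1-4\kappa^2}\,r^2\le(1-2\kappa^2)r^2\le(1-\kappa^2)^2r^2.$$

Finally, two unit vectors at distance less than $\sqrt2$ have a positive inner product. ■

**Proof of Theorem 3** On the good event, $\|z_k-g(w_{k-1},\gamma_{k-1})\|\le\alpha\sqrt d=\kappa$ in every round. Part 1 of Lemma 4 gives $\|w_1-w^*\|\le\sqrt2=r_1$. For $k\ge2$, Part 2 turns $\|w_{k-1}-w^*\|\le r_{k-1}$ into $\|w_k-w^*\|\le r_k$. Hence $\|w_s-w^*\|\le r_s\le\epsilon$.

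The bounds on $s$, $m_k$, and $n_k$ follow from their definitions. Since $r_{s-1}>\epsilon$, summing a geometric series gives $\sum_{k=1}^s1/\gamma_{k-1}\le1/(\kappa^3\epsilon)$, which bounds the total number of samples. Each sample costs one inner product and at most one vector addition. ■

### 4.2. 1-bit Compressed Sensing under Bounded Noise

Now suppose that $\|w^*\|_0\le t$. The *soft threshold* $T_\lambda$ replaces each coordinate $a$ of a vector by $\mathrm{sign}(a)\max(|a|-\lambda,0)$.

> **Algorithm 2** AVERAGING IN A BAND WITH A SOFT THRESHOLD
>
> **Input:** $t,\beta,\epsilon,\delta$.
>
> 1. Let $w_0=0$ and $\alpha=\kappa/(4\sqrt t)$.
> 2. For $k=1,\dots,s$:
>    - (a) Let $z_k=\mathrm{Average}_k(w_{k-1},\gamma_{k-1},\alpha)$.
>    - (b) Let $u_k=T_{\alpha\gamma_{k-1}}(w_{k-1}+\gamma_{k-1}z_k)$ and $w_k=\hat u_k$.
>
> **Output:** $w_s$.

**Theorem 5 (Bounded Noise)** *Under the assumptions of Theorem 3, suppose also that $\|w^*\|_0\le t$. Then Algorithm 2 satisfies all the conclusions of Theorem 3 with*

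$$m_k=O\Big(\frac{t}{\beta^2}\log\frac{dk}{\delta}\Big).$$

These bounds imply those in Theorem 8 of ABHZ. The proof compares each thresholded step with an ordinary step.

**Lemma 6** *Let $\|w^*\|_0\le t$ and $\gamma>0$. Suppose $\|z-g\|_\infty\le\alpha$, and let $u=T_{\alpha\gamma}(w+\gamma z)$. There is a vector $z'$ with $\|z'-g\|\le2\alpha\sqrt t$ such that $u'=w+\gamma z'$ has the following property: if $u'\cdot w^*>0$, then $u\ne0$ and $\|\hat u-w^*\|\le\|\hat u'-w^*\|$.*

**Proof** Let $p=w+\gamma g$. Each coordinate of $w+\gamma z$ is within $\alpha\gamma$ of the same coordinate of $p$. After thresholding, every coordinate $j$ therefore satisfies

$$|u_j-p_j|\le2\alpha\gamma\qquad\text{and}\qquad|u_j|\le|p_j|.$$

Let $u'$ agree with $u$ on the support of $w^*$ and with $p$ elsewhere, and set $z'=(u'-w)/\gamma$. The first inequality gives $\|z'-g\|=\|u'-p\|/\gamma\le2\alpha\sqrt t$. The second gives $\|u\|\le\|u'\|$. Moreover, $u\cdot w^*=u'\cdot w^*$. If this number is positive, then $u\neq 0$ and $\hat u\cdot w^*\ge\hat u'\cdot w^*$, which is the claim. ■

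**Proof of Theorem 5** On the good event, Lemma 6 gives in each round a vector $z_k'$ within $\kappa/2$ of $g(w_{k-1},\gamma_{k-1})$. Put $u_k'=w_{k-1}+\gamma_{k-1}z_k'$. If $k=1$, or if $\|w_{k-1}-w^*\|\le r_{k-1}$, then Lemma 4 gives $u_k'\cdot w^*>0$ and $\|\hat u_k'-w^*\|\le r_k$. By Lemma 6, $\|w_k-w^*\|\le r_k$ as well. Induction gives $\|w_s-w^*\|\le\epsilon$, and the resources are counted as before. ■

## 5. 1-bit Compressed Sensing under Adversarial Noise

The proof of the main result is complete. In this section, the labels are arbitrary subject to $\Pr[y\ne\mathrm{sign}(w^*\cdot x)]\le\nu$. As long as the band is much wider than $\nu$, such noise is only one more small error in the band mean. Once the band is narrower, the remaining steps are too short to do harm.

**Theorem 7 (Adversarial Noise)** *Suppose the marginal is isotropic log-concave, $\|w^*\|_0\le t$, and $\Pr[y\ne\mathrm{sign}(w^*\cdot x)]\le\nu$. With probability at least $1-\delta$, Algorithm 2 run with $\beta=1$ returns $w$ with $\|w-w^*\|\le O(\nu)+\epsilon$. It uses $s=O(\log\frac1\epsilon)$ rounds, $O(t\log\frac{ds}{\delta})$ labels per round, and $O(\frac t\epsilon\log\frac{ds}{\delta})$ samples in total.*

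**Proof** Here $\kappa$ is an absolute constant. Let $R=32\nu/(c\kappa^3)$. We may assume $5R/\kappa<\sqrt2$, since otherwise $\nu=\Omega(1)$ and every unit vector satisfies the claim. Lemmas 2 and 6 make no assumption on the labels. So on the good event we can define $z_k'$ and $u_k'$ as in the proof of Theorem 5.

*Wide bands.* Let $g^\circ$ be the band mean for the clean labels $\mathrm{sign}(w^*\cdot x)$, which satisfy (1) with $\beta=1$. By Part 1 of Lemma 1, the noise rate in a band of width $\gamma\le1$ is at most $\nu/(c\gamma)$. For every unit vector $v$, the Cauchy–Schwarz inequality and Part 2 give

$$|v\cdot(g-g^\circ)|\le2\sqrt{\frac{\nu}{c\gamma}}\ \sqrt{\mathbb{E}_{w,\gamma}(v\cdot x/C)^2}\le\sqrt{\frac{8\nu}{c\gamma}}.$$

This is at most $\kappa/2$ when $\gamma\ge\kappa R$. Hence $\|z_k'-g^\circ\|\le\kappa$ in every round with $r_{k-1}\ge R$. Applying Lemma 4 to the clean labels, the induction of Theorem 5 gives $\|w_k-w^*\|\le r_k$ for all these rounds. If they include round $s$, we are done.

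*Narrow bands.* Otherwise, let $\ell<s$ be the first index with $r_\ell<R$, so that $\|w_\ell-w^*\|\le R$. We claim that for $\ell\le k\le s$,

$$\|w_k-w^*\|\ \le\ R+4\sum_{j=\ell}^{k-1}\gamma_j. \tag{4}$$

The right side is at most $R+4r_\ell/\kappa\le5R/\kappa<\sqrt2$. For $k>\ell$, (2) gives $\|z_k'\|\le2$. Thus $\|u_k'-w_{k-1}\|\le2\gamma_{k-1}<1$, and so $\|\hat u_k'-w_{k-1}\|\le4\gamma_{k-1}$. By induction and the triangle inequality, $\hat u_k'$ satisfies the bound (4). In particular $u_k'\cdot w^*>0$, so Lemma 6 passes the bound to $w_k$.

Taking $k=s$ gives $\|w_s-w^*\|\le5R/\kappa=O(\nu)$. The resource bounds are those of Theorem 5. ■

## 6. Conclusion

Under asymmetric noise, a single average of $yx$ need not point at the target. However, the average over a thin band always has a substantial component toward the target, provided the band is narrow compared with the current error and the current angle is acute. The main theorem of Awasthi et al. (2016) follows from this fact by expanding a square, and its sparse version by a coordinatewise comparison.

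The argument uses the marginal only through Lemma 1, so it applies to any distribution with those three properties. We leave open whether an equally short proof can achieve the dependence $\beta^{-2}$ in the label complexity obtained by Zhang and Li (2021).

## Appendix A. Log-concave Distributions in a Band

We first note that there are absolute constants $0<b\le1\le B$ such that every planar density $f$ from Section 3 satisfies

$$f\ge b\ \text{ on }[-b,b]^2,\qquad f(p,q)\le Be^{-2b(|p|+|q|)}\ \text{ on }\mathbb{R}^2. \tag{5}$$

This is well known (see Klivans et al., 2009), and we include the short derivation. The set $\{f\ge\mu/e\}$ is convex, has area at most $e/\mu$, and contains the disc of radius $1/9$. If it contains a point $\xi$, it contains the triangle spanned by $\xi$ and the diameter of the disc perpendicular to $\xi$. This triangle has area $\|\xi\|/9$, so $\|\xi\|<L:=25/\mu$. Hence $f\le f(0)/e$ on the circle of radius $L$. Log-concavity along rays, together with $f\le M$, gives $f(\xi)\le Me^{1-\|\xi\|/L}$ for all $\xi$. Thus (5) holds with $b=\mu/75$ and $B=eM$.

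**Proof of Lemma 1** We treat a unit vector $w$ and any $\gamma\in(0,\infty]$. The case $w=0$ follows by choosing a unit vector orthogonal to $v$ and taking $\gamma=\infty$.

Write $v=aw+\sigma w'$, where $w'$ is a unit vector orthogonal to $w$, $a=v\cdot w$, and $\sigma=\sqrt{1-a^2}$. Let $f$ be the density of $(p,q)=(w\cdot x,\,w'\cdot x)$. Let $P$ be the probability of the band, and put $h=\min(\gamma,b)$ and $A=4B/b^3$. The band contains the rectangle $Q=[-h,h]\times[-b,b]$. By (5) and the inequality $\min(\gamma,1/b)\le h/b^2$,

$$4b^2h\ \le\ P\ \le\ \iint_{|p|\le\gamma}e^{b(|p|+|q|)}f(p,q)\,dp\,dq\ \le\ B\cdot\min\Big(2\gamma,\frac2b\Big)\cdot\frac2b\ \le\ Ah. \tag{6}$$

*Part 1.* By (6), $P\ge4b^3\min(\gamma,1)$.

*Part 2.* Since $|v\cdot x|\le|p|+|q|$, (6) gives $\mathbb{E}_{w,\gamma}\,e^{b|v\cdot x|}\le A/(4b^2)\le2^N$ for an absolute constant $N\ge1$. By Jensen's inequality, $\mathbb{E}_{w,\gamma}\,e^{b|v\cdot x|/N}\le2$. So we may take $C=N/b$.

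*Part 3.* We have $|ap+\sigma q|\ge ap\,\mathrm{sign}(q)+\sigma|q|$, and the first term integrates to zero over $Q$. Therefore

$$\mathbb{E}_{w,\gamma}|v\cdot x|\ \ge\ \frac bP\iint_Q|ap+\sigma q|\,dp\,dq\ \ge\ \frac{b}{Ah}\cdot2hb^2\sigma\ =\ \frac{2b^3}{A}\,\sigma.$$

Parts 1 and 3 both hold with $c=2b^3/A$. ■
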